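# Fixed-Point Iteration for the Kernel Risk-Sensitive Loss: Exact Convergence Thresholds, Cycles and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**—In linear regression, a minimizer of the kernel risk-sensitive loss (KRSL) solves a reweighted least-squares equation. When the risk-sensitive parameter $\lambda$ exceeds one, the weights first rise and then fall with the error. We determine exactly when iterating this equation converges for all full-rank data and all initial values. With one unknown coefficient, the condition is $\lambda\le2\sqrt{\mathrm e}\approx3.30$. With two or more, it is $\lambda\le\lambda_*$, where $\lambda_*\in[2.65,2.75)$ is defined by an explicit inequality. Above the threshold, some open sets of data produce an attracting cycle and some produce a horseshoe. If the update is damped by a constant factor, the largest safe factor as $\lambda\to\infty$ is asymptotic to $\mathrm e/\lambda$ for one coefficient, but to $2\lambda\mathrm e^{-\lambda}\log\lambda$ for two or more. These results follow from a necessary and sufficient convergence criterion for iteratively reweighted least squares. The criterion covers every even, positive, analytic weight that vanishes at infinity together with its derivative.

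## I. INTRODUCTION

Robust cost functions in signal processing, such as correntropy [2], are often minimized by *iteratively reweighted least squares* (IRLS). The classical guarantee is that the cost decreases if the weight of a sample is a nonincreasing function of the size of its error [3]–[5]. For fixed-point algorithms in information theoretic learning, sufficient conditions for convergence have also been derived by contraction arguments with a large kernel bandwidth [6], [7]. For the increasing weights of $\ell_p$ regression, local convergence is known when $p<3$; see [8] and the account in [9]. To our knowledge, no published condition on a general weight is both necessary and sufficient for global convergence.

Chen *et al.* [1] introduced the *kernel risk-sensitive loss* (KRSL), whose advantage over correntropy comes from a weight that is not monotone. For $\lambda>1$, moderate errors receive more weight than small ones, while very large errors are ignored. Their Theorem 1 expresses the optimal solution as a fixed point of a reweighted least-squares map. They note that this is not a closed form, and turn to a stochastic gradient algorithm. The classical theory covers the iteration of this map only for $\lambda\le1$. This raises a question: *how risk-sensitive can the loss be before its own fixed-point equation stops being a convergent algorithm?*

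We answer this question in the worst case over full-rank data, for the KRSL and for a general class of smooth decaying weights. With one coefficient, convergence is decided by a differential inequality. With two or more, it is decided by a stronger majorization inequality. For the KRSL, the damping factors allowed by the two inequalities differ exponentially in $\lambda$. Whenever the relevant inequality fails, attracting cycles and chaos occur on suitable data.

That a quadratic majorizer gives descent, even when its step is doubled, is known [10], [11]. Our main contribution is the converse: in dimension at least two, IRLS cannot converge on all data without such a majorizer. The use of convex feasibility to find cycles of an algorithm appears in [12] for first-order methods, and the rescaling of return maps is a standard tool in dynamics [13].

Section II defines the iteration and derives its basic properties. Section III presents the general criterion and the KRSL thresholds. Section IV gives examples, and Section V concludes. The counterexamples are constructed in the Appendix.

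## II. THE FIXED-POINT ITERATION

### A. Background on the KRSL

A *data set* consists of samples $(X_i,d_i)\in\mathbb R^m\times\mathbb R$, $i=1,\dots,N$, whose regressors $X_i$ span $\mathbb R^m$. Let $e_i(W)=d_i-W^TX_i$ and $\kappa_\sigma(x)=\exp(-x^2/2\sigma^2)$. For $\lambda,\sigma>0$, the empirical KRSL is

$$J_{KRSL}(W)=\frac1{N\lambda}\sum_{i}\exp\big(\lambda(1-\kappa_\sigma(e_i(W)))\big).$$

By [1, Theorem 1], a minimizer satisfies $W=\hat W(W)$, where

$$\hat W(W)=\Big[\sum_i h(e_i(W))X_iX_i^T\Big]^{-1}\sum_i h(e_i(W))\,d_iX_i$$

and

$$h(x)=\kappa_\sigma(x)\exp\big(\lambda(1-\kappa_\sigma(x))\big).\tag{1}$$

Given a damping factor $\omega$, we study

$$W(k+1)=T(W(k)),\qquad T(W)=(1-\omega)W+\omega\hat W(W).\tag{2}$$

The undamped iteration has $\omega=1$. We call (2) *globally convergent in dimension $m$* if it converges for every data set in that dimension and every initial value.

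### B. General Weights

The following assumption is in force throughout. The weight (1) satisfies it.

*Assumption 1*: The weight $h$ is even, positive and real analytic on $\mathbb R$, with $h(x)\to0$ and $h'(x)\to0$ as $|x|\to\infty$. The damping factor satisfies $0<\omega\le1$.

Put $f(x)=xh(x)$, $\rho(x)=\int_0^xf$ and $J(W)=\sum_i\rho(e_i(W))$. For the weight (1), $J$ is an increasing affine function of $J_{KRSL}$. Define

$$G(W)=\sum_ih(e_i(W))X_iX_i^T,\qquad F(W)=\sum_if(e_i(W))X_i=-\nabla J(W).$$

Then

$$G(W)\,(T(W)-W)=\omega F(W),\tag{3}$$

so the fixed points of $T$ are the stationary points of $J$. With $q=2/\omega\ge2$, let

$$c(a,b)=f(a)(b-a)+\tfrac q2h(a)(b-a)^2,\qquad D(a,b)=c(a,b)-\rho(b)+\rho(a).$$

Both functions are unchanged under $(a,b)\mapsto(-a,-b)$. Taylor's formula gives

$$D(a,b)=(b-a)^2\int_0^1(1-s)\big[qh(a)-f'(a+s(b-a))\big]\,ds.\tag{4}$$

The results are stated in terms of a local condition and a majorization condition:

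- **(L)** $f'(x)\le qh(x)$ for all $x$.
- **(M)** $D(a,b)\ge0$ for all $0\le a<b$.

*Remark 1*: At a fixed point, the Jacobian of $T$ is $I-\omega G^{-1}\nabla^2J$. Condition (L) keeps its eigenvalues at or above $-1$. Condition (M) holds when $h$ is nonincreasing on $[0,\infty)$, because then $\rho(b)-\rho(a)\le h(a)(b^2-a^2)/2\le c(a,b)$. This is the classical case.

### C. Properties

*Property 1*: Every initial value lies in a compact convex set that $T$ maps into itself.

*Proof*: We use a classical representation of least squares [14]. For each set $S$ of $m$ samples with an invertible regressor matrix $X_S$, let $W_S$ fit these samples exactly. By Cramer's rule and the Cauchy–Binet formula, $\hat W(W)$ is the average of the $W_S$ with weights proportional to $\det(X_S)^2\prod_{i\in S}h(e_i(W))$. Take the convex hull of the $W_S$ and the initial value. ∎

*Property 2*: Let $a_i=e_i(W)$ and $b_i=e_i(T(W))$. Then

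$$\sum_ic(a_i,b_i)=0,\qquad J(W)-J(T(W))=\sum_iD(a_i,b_i).$$

*Proof*: With $\Delta=T(W)-W$, we have $b_i-a_i=-X_i^T\Delta$. The first sum is therefore $-F^T\Delta+\omega^{-1}\Delta^TG\Delta$, which vanishes by (3). The second identity follows from the first. ∎

*Property 3*: Suppose that (L) holds and $a\ne b$. Then:

i) $c(a,b)+c(b,a)>0$;

ii) $D(a,b)>0$ if $|b|\le|a|$.

*Proof*: Condition (L) says that $f(x)x^{-q}$ is nonincreasing on $(0,\infty)$. This function is analytic and unbounded near zero, so it is strictly decreasing.

i) Let $a<b$. We must show that

$$f(b)-f(a)<\tfrac q2\big(h(a)+h(b)\big)(b-a).\tag{5}$$

If $a\le0\le b$, the left side is $h(b)b+h(a)|a|$, and (5) is clear. Otherwise, by symmetry, assume $0<a<b$. Put $x=b/a$ and $y=f(b)/f(a)\in(0,x^q)$. Then (5) becomes

$$\tfrac q2(x-1)(1+y/x)-y+1>0.$$

The left side is affine in $y$ and positive at $y=0$. It is nonnegative at $y=x^q$, by the trapezoid bound for the integral of the convex function $qt^{q-1}$ over $[1,x]$. This proves (5).

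ii) Assume $a>0$ by symmetry. For $0<t<a$, Bernoulli's inequality gives

$$f(t)>f(a)(t/a)^q\ge f(a)-qh(a)(a-t).$$

Integrating over $[b,a]$ yields $D(a,b)>0$ for $0\le b<a$. The case $-a\le b<0$ follows from $D(a,a)=0$ and the identity

$$D(a,-x)-D(a,x)=2(q-1)\,xf(a).\tag{6}$$

∎

*Property 4*: If (M) holds, then $f'<qh$ everywhere and $D\ge0$ on $\mathbb R^2$.

*Proof*: Letting $b\downarrow a$ in (4) and using evenness gives (L). Suppose that $f'(a)=qh(a)$ for some $a\ge0$. Then $a>0$, since $f'(0)=h(0)$. The function $qh-f'$ has a minimum at $a$, so $f''(a)=qh'(a)$. Also $ah'(a)=(q-1)h(a)>0$.

Hence $f'(x)>qh(a)$ just to the right of $a$, and (4) contradicts (M). The inequality $D\ge0$ follows from (M), Property 3 ii), identity (6) and symmetry. ∎

## III. GLOBAL CONVERGENCE

### A. A Necessary and Sufficient Criterion

*Theorem 1 (Convergence)*: Under Assumption 1, suppose that $m=1$ and (L) holds, or that $m\ge2$ and (M) holds. Then, for every data set and initial value, (2) converges to a stationary point of $J$.

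*Proof*: Any limit is a fixed point, so only convergence has to be shown.

Let $m=1$. Suppose that $T(W)=W'$ and $T(W')=W$, and let $a_i,b_i$ be the errors at $W,W'$. Property 2 gives $\sum_i[c(a_i,b_i)+c(b_i,a_i)]=0$, so $W=W'$ by Property 3 i). Coppel's theorem [15] states that if a continuous self-map of a compact interval has no orbit of minimal period two, then all its orbits converge. It applies by Property 1.

Now assume (M). The iterates are bounded, and $J(W(k))$ is nonincreasing by Properties 2 and 4. Thus any limit point $W$ satisfies $J(T(W))=J(W)$, which forces every $D(a_i,b_i)$ in Property 2 to vanish.

By Property 3 ii), each error either stays the same or strictly grows in absolute value. None can grow, because $\rho$ is strictly increasing in $|x|$ and $J$ is unchanged. Every limit point is therefore fixed, and compactness gives $\Delta(k):=W(k+1)-W(k)\to0$.

Since $f'<qh$, formula (4) gives $D(a,b)\ge\gamma_1(b-a)^2$ for bounded $a$ and small $|b-a|$, with $\gamma_1>0$. Using the rank condition and (3), we obtain constants $\gamma_2,\gamma_3>0$ such that, for large $k$,

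$$J(W(k))-J(W(k+1))\ge\gamma_2\|\Delta(k)\|^2\ge\gamma_3\|\nabla J(W(k))\|\,\|\Delta(k)\|.$$

For analytic $J$, a bounded sequence converges if it eventually satisfies the outer inequality and does not move when $J$ is unchanged [16, Theorem 3.2]. Both requirements hold here. ∎

We say that $T^K$ has a *horseshoe* if there are disjoint compact sets $Q_+,Q_-$ such that every sign sequence $(s_k)_{k\ge0}$ is realized by some orbit: $T^{Kk}(W)\in Q_{s_k}$ for all $k$.

*Theorem 2 (Cycles and Chaos)*: Under Assumption 1, suppose that $m=1$ and (L) fails, or that $m\ge2$ and (M) fails. Then there is an integer $K\ge2$ for which each of the following holds on a nonempty open set of data sets of some finite size:

i) $T$ has an attracting periodic orbit of minimal period $K$;

ii) $T^K$ has a horseshoe.

One can take $K=2$ if (L) fails. If $m\ge2$, one can take any sufficiently large $K$.

*Proof*: The construction is given in the Appendix. ∎

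*Corollary 1*: Under Assumption 1, global convergence is equivalent to (L) when $m=1$, and to (M) when $m\ge2$. In particular, for $m\ge2$, a globally convergent iteration never increases $J$ on any data set.

*Remark 2*: For the KRSL, the counterexamples can be given the tapped-delay-line structure used in [1]. Concatenate their regressors into one input sequence, and assign very large responses to the windows that straddle two blocks. Since $h,h',f,f'$ all vanish at infinity, these extra samples change $T$ arbitrarily little in $C^1$ on compact sets. The Appendix shows that both conclusions of Theorem 2 survive such changes.

### B. Thresholds for the KRSL

Dividing all samples by $\sigma$ reduces the bandwidth to one without changing $T$. The thresholds thus do not depend on $\sigma$. We take $\sigma=1$ and write $\kappa=\kappa_1$. Then

$$\rho(x)=\frac{\mathrm e^{\lambda(1-\kappa(x))}-1}{\lambda},\qquad \frac{f'(x)}{h(x)}=1+x^2\big(\lambda\kappa(x)-1\big).\tag{7}$$

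Let $\lambda_*$ be the supremum of the $\lambda>0$ for which

$$\exp\big(\lambda(\kappa(a)-\kappa(b))\big)\le1+\lambda\kappa(a)\,b(b-a)\quad\text{for all }0\le a<b.\tag{8}$$

*Theorem 3 (Undamped Iteration)*: For the weight (1) with $\omega=1$, the iteration is globally convergent in dimension one if and only if $\lambda\le2\sqrt{\mathrm e}$. It is globally convergent in any given dimension $m\ge2$ if and only if $\lambda\le\lambda_*$. Moreover,

$$2.65\le\lambda_*<2.75.$$

*Proof*: With $t=x^2/2$, condition (L) reads $\lambda\le\mathrm e^t(1+1/(2t))$ for all $t>0$. The right side has its minimum $2\sqrt{\mathrm e}$ at $t=1/2$.

Since $\omega=1$, we have

$$D(a,b)=h(a)b(b-a)-\rho(b)+\rho(a),$$

so (M) is exactly (8). The left side of (8) is convex in $\lambda$, the right side is affine, and they agree at $\lambda=0$. Hence (8) holds precisely for $0<\lambda\le\lambda_*$.

At $\lambda=2.75$ and $(a,b)=(0.4,1.6)$, the left side exceeds $5.89$ and the right side is below $5.88$. Thus $\lambda_*<2.75$.

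For the lower bound, set $\lambda=2.65$ and suppose that (M) fails. The weight increases on $[0,\tau]$ and decreases afterwards, where $\lambda\kappa(\tau)=1$. For $\tau\le a<b$, the argument of Remark 1 gives $D(a,b)>0$. For $a\le\tau$, we have $D(a,b)\to\infty$ uniformly as $b\to\infty$. So $D$ attains a negative minimum over $0\le a\le b$, at a point with $a<\min(b,\tau)$. Its derivatives are

$$\partial_aD=(b-a)\big(bh'(a)-h(a)\big),\qquad\partial_bD=(2b-a)h(a)-bh(b).$$

The first is negative at $a=0$. The minimum is therefore interior, and both derivatives vanish there.

Put $u=\lambda\kappa(a)\in(1,\lambda)$. The first equation gives $ab(u-1)=1$. The second then gives

$$2-2(u-1)\log\frac\lambda u=2-\frac ab=\frac{h(b)}{h(a)}\le\frac{h(\tau)}{h(a)}=\frac{\mathrm e^{u-1}}u.$$

Using $2\log z\le z-1/z$ for $z\ge1$, we find that $x=u-1\in(0,1.65)$ satisfies

$$\phi(x):=\mathrm e^x-2+(\lambda-2)x-x(1+x)^2/\lambda\ge0.$$

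However, $\phi''(x)=\mathrm e^x-(4+6x)/\lambda$ is convex and is negative at $0$ and at $1.65$. So $\phi$ is concave on $[0,1.65]$. Since $\phi(1.3)<-0.08$ and $0<\phi'(1.3)<0.07$, the tangent at $1.3$ shows that $\phi<0$ on this interval. This is a contradiction. ∎

*Remark 3*: Solving $D=\partial_aD=\partial_bD=0$ numerically gives $\lambda_*\approx2.74$. Only the bounds in Theorem 3 are proved.

*Theorem 4 (Damped Iteration)*: Consider the weight (1) with $\lambda>1$ and $0<\omega\le1$. Global convergence holds if and only if $\omega\le\omega_1(\lambda)$ when $m=1$, and if and only if $\omega\le\omega_2(\lambda)$ when $m\ge2$. Here

$$\omega_1(\lambda)=\frac{2(1-t)}{1-t+2t^2},\qquad\text{where }t\in(0,1)\text{ solves }\lambda(1-t)=\mathrm e^t,$$

and

$$\frac1{\omega_2(\lambda)}=\sup_{0\le a<b}R(a,b),\qquad R(a,b)=\frac{\rho(b)-\rho(a)-f(a)(b-a)}{h(a)(b-a)^2}.$$

As $\lambda\to\infty$,

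$$\omega_1(\lambda)\sim\frac{\mathrm e}\lambda,\qquad\omega_2(\lambda)\sim2\lambda\,\mathrm e^{-\lambda}\log\lambda.$$

*Proof*: By (7), condition (L) says that $2/\omega\ge\max_{t\ge0}[1+2t(\lambda\mathrm e^{-t}-1)]$. The maximum occurs where $\lambda(1-t)=\mathrm e^t$ and equals $1+2t^2/(1-t)$. As $\lambda\to\infty$, we have $t\to1$ and $1-t\sim\mathrm e/\lambda$. This proves the claims about $\omega_1$.

Condition (M) says that $1/\omega\ge\sup R$. Choosing $\kappa(b)=1/(\lambda\log\lambda)$ gives

$$R(0,b)=\frac{\mathrm e^{\lambda-1/\log\lambda}-1}{2\lambda\log(\lambda\log\lambda)}\sim\frac{\mathrm e^\lambda}{2\lambda\log\lambda}.$$

For the matching upper bound, put $\delta=\kappa(a)-\kappa(b)$. By (7), $f'\le(1+\lambda)h$. Also $h(x)\le\mathrm e^{\lambda\delta}h(a)$ on $[a,b]$. Taylor's formula therefore gives $R\le\frac{1+\lambda}2\mathrm e^{\lambda\delta}$. If $\lambda\delta\le\lambda-3\log\lambda$, this is $O(\mathrm e^\lambda/\lambda^2)$.

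Otherwise, both $1-\kappa(a)$ and $\kappa(b)$ are below $3(\log\lambda)/\lambda$. Then $a=o(1)$ and $b^2\ge(2-o(1))\log\lambda$, uniformly over such pairs, and

$$R\le\frac{\rho(b)-\rho(a)}{h(a)(b-a)^2}\le\frac{\mathrm e^\lambda}{\lambda\kappa(a)(b-a)^2}\le(1+o(1))\frac{\mathrm e^\lambda}{2\lambda\log\lambda}.$$

∎

## IV. ILLUSTRATIVE EXAMPLES

### A. Binary Noise

Let $m=\sigma=\omega=1$, and take the two samples $(1,1)$ and $(1,-1)$. They represent the true coefficient $0$ observed in balanced binary noise. Direct substitution gives

$$T(W)=\tanh\Big(W-\lambda\mathrm e^{-(1+W^2)/2}\sinh W\Big),\qquad T'(0)=1-\lambda/\sqrt{\mathrm e}.$$

The true coefficient is a strict local minimum of $J$, but it repels the iteration when $\lambda>2\sqrt{\mathrm e}$. In that case $T(W)+W$ changes sign on $(0,1)$. Since $T$ is odd, it has a cycle of period two. For $\lambda=9$, the value used with binary noise in [1, Table II], there is such a cycle at approximately $\pm0.994$.

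### B. Failure That Local Analysis Misses

Take $\lambda=3$ and $\omega=1$, so that (L) holds strictly. In every dimension and on every data set, each local minimum with a positive definite Hessian is then attracting, by Remark 1. There are no cycles of period two, by Properties 2 and 3. Nevertheless, since $3>\lambda_*$, suitable data with only two coefficients produce longer attracting cycles and horseshoes.

### C. Effect of the Dimension on Damping

For $\lambda=10$, the value used for the performance surface in [1, Fig. 1], Theorem 4 gives $\omega_1\approx0.30$. In contrast, $\omega_2\le1/R(0,3)<0.005$. A second coefficient thus reduces the safe damping factor by more than a factor of $60$.

## V. CONCLUSION

We have determined the exact region of global convergence of IRLS for even, positive, analytic weights that decay together with their derivative. For the KRSL, the undamped iteration tolerates some non-monotonicity of the weight, up to $\lambda=2\sqrt{\mathrm e}$ for one coefficient and up to $\lambda_*$ for more. For large $\lambda$ and at least two coefficients, only exponentially strong constant damping is safe on all data. The negative results are worst-case statements. They use high-leverage samples, and we have not bounded the number of samples or the size of the basins of attraction. They concern the batch iteration (2), not the stochastic gradient algorithm of [1].

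## APPENDIX: PROOF OF THEOREM 2

We temporarily give each sample a *mass* $\mu_i>0$ that multiplies its terms in $G$ and $F$. Note that every affine function of $W$ is the error of some sample.

A *polygon* is a list of $K\ge2$ distinct points $V_0,\dots,V_{K-1}\in\mathbb R^m$, indexed modulo $K$. Put $\Delta_j=V_{j+1}-V_j$. We call the polygon *driven* if some finite family of samples with masses, not necessarily of full rank, satisfies

$$\sum_i\mu_i\,c\big(e_i(V_j),e_i(V_{j+1})\big)<0\quad\text{for every }j.\tag{9}$$

### A. Driven Polygons

*Lemma 1*: If (L) fails, there is a driven polygon with $K=2$. If (M) fails and $m\ge2$, there is one for every sufficiently large $K$.

*Proof*: Suppose that $f'(a)>qh(a)$. For $b\ne a$ close to $a$,

$$c(a,b)+c(b,a)=(b-a)^2\big[qh(a)-f'(a)+o(1)\big]<0.$$

Take any $V_0\ne V_1$, and two samples of unit mass whose errors at $(V_0,V_1)$ are $(a,b)$ and $(b,a)$. They satisfy (9).

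Now suppose that $D(a,b)<0$ with $a<b$. Consider an error that jumps from $a$ to $b$ and returns in small steps:

$$r_0=a,\qquad r_j=b+\frac{j-1}{K-1}(a-b)\quad(1\le j\le K).$$

Then $r_K=r_0$, and $r_0,\dots,r_{K-1}$ are distinct. The small steps form a Riemann sum, so as $K\to\infty$,

$$\sum_{j=0}^{K-1}c(r_j,r_{j+1})\to c(a,b)+\int_b^af=D(a,b)<0.$$

Fix a large $K$, and let $\bar c<0$ be the average of these $K$ terms.

We use the second coordinate to spread this negative total over all the steps. Define $y_0=0$ and $y_{j+1}=y_j+\bar c-c(r_j,r_{j+1})$, so that $y_K=0$. Put $V_j=(r_j,y_j,0,\dots,0)$.

Take one sample of unit mass whose error is the first coordinate of $W$. Take another of mass $1/(\varepsilon f(1))$ whose error is $1$ plus $\varepsilon$ times the second coordinate. As $\varepsilon\downarrow0$, the left side of (9) tends to

$$c(r_j,r_{j+1})+y_{j+1}-y_j=\bar c<0$$

for every $j$. ∎

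### B. Realizing a Polygon as an Orbit

*Lemma 2*: For any driven polygon and any real numbers $\theta_0,\dots,\theta_{K-1}$, there is a full-rank data set with masses such that, for all $j$,

$$T(V_j)=V_{j+1},\qquad T'(V_j)=\theta_jI,$$

where $T'$ denotes the Jacobian.

*Proof*: For a sample $z=(X,d)$, write $x_j=d-V_j^TX$ and define

$$A_j(z)=\big[h(x_j)X^T\Delta_j-\omega f(x_j)\big]X,$$

$$B_j(z)=\big[(1-\theta_j)h(x_j)-\omega f'(x_j)+h'(x_j)X^T\Delta_j\big]XX^T.$$

By (3), $T(V_j)=V_{j+1}$ is equivalent to $\sum_i\mu_iA_j(z_i)=0$. When this holds, differentiating (3) gives

$$G(V_j)\big(T'(V_j)-\theta_jI\big)=\sum_i\mu_iB_j(z_i).$$

Let $\Psi(z)=(A_j(z),B_j(z))_j$, an element of $E=(\mathbb R^m\times\mathrm{Sym}_m)^K$. It suffices to show that the convex cone generated by all the $\Psi(z)$ is $E$. Indeed, we can then start from any full-rank data set and cancel its sum of $\Psi$ by adding finitely many samples with positive masses.

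If the cone is not $E$, it lies in a closed half-space. There are then vectors $\xi_j$ and symmetric matrices $S_j$, not all zero, with

$$\Lambda(z):=\sum_j\big[\xi_j^TA_j(z)+\operatorname{tr}(S_jB_j(z))\big]\ge0\quad\text{for all }z.$$

Call $u\in\mathbb R^m$ *generic* if the numbers $u^TV_j$ are distinct. Generic vectors are dense. Fix a generic $u$, an index $j$ and a real number $a$, and consider the sample

$$z_L=(Lu,\ a+Lu^TV_j),\qquad L\to\infty.\tag{10}$$

Its error at $V_j$ is $a$. At every other vertex $V_l$, its error has order exactly $L$. Since $h$ and $h'$ vanish at infinity, $A_l(z_L)=o(L^2)$ and $B_l(z_L)=o(L^3)$ for $l\ne j$. Hence

$$0\le\lim L^{-3}\Lambda(z_L)=h'(a)\,(u^T\Delta_j)\,u^TS_ju.$$

The function $h'$ is odd and not identically zero, so it takes both signs. Thus $u^TS_ju=0$ for all generic $u$, and every $S_j$ is zero. Next,

$$0\le\lim L^{-2}\Lambda(z_L)=h(a)\,(u^T\Delta_j)(u^T\xi_j).$$

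By continuity the right side is nonnegative for all $u$. This forces $\xi_j=\pi_j\Delta_j$ with $\pi_j\ge0$.

Finally, $\Delta_j^TA_j(z)=\omega\,c(x_j,x_{j+1})$, so

$$\Lambda(z)=\omega\sum_j\pi_j\,c(x_j,x_{j+1}).$$

Summing $\Lambda\ge0$ over the family in (9), with its masses, shows that all $\pi_j$ vanish. This is a contradiction. ∎

### C. The Attracting Cycle

Apply Lemmas 1 and 2 with $\theta_0=0$ and $\theta_j=1$ for $j\ne0$. Then $T^K$ fixes $V_0$ and has zero Jacobian there. It is therefore a contraction of a small closed ball into its interior. This persists under $C^1$-small changes of $T$ near the polygon, and so does the minimal period $K$.

On compact sets, $T$ depends continuously in $C^1$ on the masses and the samples. We may thus make the masses rational, clear denominators, and replace masses by repeated samples. Small perturbations of the resulting ordinary data set retain the cycle. This proves i).

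### D. The Horseshoe

Start from the data set with masses used in part C, and let $G_0=G(V_0)$. Choose a generic $u$ with $u^T\Delta_0<0$. Add the single sample (10), with $j=0$ and mass $\gamma L^{-3}$, where $\gamma>0$ and $a$ will be fixed below. Call the new map $T_L$.

If $x$ is the error of the added sample, then $G$ changes by $\gamma L^{-1}h(x)uu^T$ and $F$ changes by $\gamma L^{-2}f(x)u$. Consider $W=V_j+y/L$ with $y$ bounded.

- For $j\ne0$, $|x|$ has order $L$, so both changes are $o(1/L)$.
- For $j=0$, we have $x=a-u^Ty$, and the change in $F$ is $O(L^{-2})$.

Expanding (3) gives, uniformly for bounded $y$,

$$T_L(V_j+y/L)=V_{j+1}+L^{-1}\big(y+o(1)\big)\qquad(j\ne0),$$

$$T_L(V_0+y/L)=V_1+L^{-1}\big(h(a-u^Ty)\,\zeta+o(1)\big),$$

where $\zeta=-\gamma(u^T\Delta_0)G_0^{-1}u$. Composing these maps, we obtain

$$L\big[T_L^K(V_0+y/L)-V_0\big]\to\Phi(y):=h(a-u^Ty)\,\zeta\tag{11}$$

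uniformly on bounded sets.

Write $x(y)=a-u^Ty$ and $\beta=u^T\zeta$, so that $x(\Phi(y))=a-\beta h(x(y))$. The choice of $\gamma$ gives $\beta$ any positive value. Pick $0<p<P$ with $h(p)>h(P)$, and set

$$\beta=\frac{4P}{h(p)-h(P)},\qquad a=\frac\beta2\big(h(p)+h(P)\big).$$

Then $\Phi$ sends points with $|x|=p$ to $x=-2P$, and points with $|x|=P$ to $x=2P$.

Choose a closed ball $\mathcal B$ about the origin, of radius greater than $1+\sup\|\Phi\|$, on which $x$ takes both values $\pm P$. Put

$$Q_\pm=\{y\in\mathcal B:\ \pm x(y)\in[p,P]\}.$$

Any continuous map $\tilde\Phi$ sufficiently close to $\Phi$ on $\mathcal B$ maps $\mathcal B$ into itself. It sends points of $\mathcal B$ with $|x|=p$ to $x<-P$, and those with $|x|=P$ to $x>P$.

Call a path in $\mathcal B$ *crossing* if $x$ takes both values $\pm P$ on it. For either sign $s$, a crossing path has a subpath in $Q_s$ that joins $|x|=p$ to $|x|=P$. The image of this subpath under $\tilde\Phi$ is again crossing.

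Given a sign sequence $(s_k)$, apply this observation repeatedly, starting from any crossing segment. We obtain nested compact subsegments. Any point in their intersection satisfies $\tilde\Phi^k(y)\in Q_{s_k}$ for all $k$.

By (11), $T_L^K$ has a horseshoe on the sets $V_0+Q_\pm/L$ for a sufficiently large fixed $L$. The argument used only uniform closeness to $\Phi$. We can therefore remove the masses and perturb the samples as in part C, which proves ii). ∎
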